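# An Algorithm for Finding a Nearest Pair of Points in Two Convex Polyhedra of Known Type and Bounded Precision with Fewer than √N Vertex Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider two convex polyhedra in $R^3$ with $N$ vertices in all. Their face lattices are known in advance, their vertices belong to a known set of at most $2^b$ points, and the position of each vertex has to be probed. We give a randomized algorithm that always finds an exact nearest pair of points, with an expected number of probes $O(N^{25/51}b^2\log^5N)$. For $b=N^{o(1)}$ this is polynomially smaller than the $\sqrt N$ given by random sampling or by planar separators, whatever the combinatorial types. The main step is a similar bound for locating a point in an unknown straight-line drawing of a known plane graph with faces of at most five edges. Only probes are counted; the computation between them is not bounded.

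**Keywords**—Polyhedra, Euclidean distance, Deformable bodies, Point location, Query complexity.

## 1. INTRODUCTION

When a body changes shape, search structures built from its old coordinates become invalid. If it remains a convex polyhedron of the same combinatorial type, the incidences between its faces survive. Llanas, Fernández de Sevilla and Feliu [1] compute projections and distances by a local search based on these incidences, and note that they remain usable under deformation. They measure a projection time of order $\sqrt N$, and observe that faster projections would give faster distance algorithms. This raises a question: if only the incidences are known, must about $\sqrt N$ vertices be inspected?

Earlier methods can be sorted by what they know in advance.

- *The coordinates are known.*
  - Hierarchical representations give the distance in time $O(\log^2N)$ [2] and detect intersection in time $O(\log N)$ [3]. They depend on the shape.
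- *Nothing is known.*
  - Chazelle, Liu and Magen [4] detect intersection, and locate points in triangulations, in expected time $O(\sqrt N)$. This is optimal when the incidences must also be discovered.
  - For Delaunay triangulations of uniformly random points, sampling followed by a walk takes about $N^{1/3}$ steps [5].
- *Only the graph is known.*
  - Planar separators [6] reduce local search to $O(\sqrt N)$ evaluations [7].
  - For abstract data on a planar grid the exponent $1/2$ cannot be lowered, even with randomization. This holds for local search [8] and for discrete fixed points [9].

We show that, for coordinates of bounded precision, the exponent $1/2$ can be lowered for every combinatorial type. We know of no earlier worst-case bound $N^{1/2-c}$, $c>0$, in this setting.

The algorithm follows a segment through a plane drawing and tries to predict on which side of it each vertex lies. Where the side is a simple function of the position, we learn it by the weighted majority rule of Littlestone and Warmuth [10]. Where it is not, the drawing must contain many winding corridors. These can be detected by sampling, and they allow long parts of the segment to be skipped. The initial sampling is that of [4,5], and the parity argument is the usual one for Sperner's lemma. The alternative between learning and corridors is the new ingredient.

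In Section 2, we reduce the distance problem to point location and state the main theorem. In Section 3, we construct the location algorithm. In Section 4, we count its probes.

## 2. THE DISTANCE ALGORITHM

Let $\mathcal P,\mathcal Q$ be three-dimensional convex polytopes in $R^3$ with $N$ vertices in all. We are given their face lattices, with labelled vertices, and a set $U$ of at most $2^b$ points that contains all the vertices. For example, $U$ may consist of all points with coordinates in a fixed floating-point format. A *probe* returns the position of one vertex of our choice.

We use the following planar problem.

**Location problem.** We are given a simple 2-connected plane graph $G$ with $n$ vertices, whose faces have at most five edges. It has an unknown crossing-free straight-line drawing, with the prescribed faces and outer face, and with vertices in a given set of at most $2^b$ points. Given $q\in R^2$, find a face whose closure contains $q$.

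Theorem 2 below solves it without error, with $O(n^{25/51}b\log^5n)$ expected probes.

LEMMA 1. *Given $y\in R^3$, one instance of the location problem (with $n\le N$ and the same $b$) and $O(1)$ further probes suffice either to confirm $y\in\mathcal P$ or to find a closed half-space that contains $y$ and misses $\mathcal P$.*

PROOF. By Euler's formula, $\mathcal P$ has a facet $B$ with at most five edges. Probe its vertices and one more vertex. Only finitely many polytopes are consistent with the answers. We can therefore choose a point $v$ beyond $B$, near its centroid, that lies strictly beneath all other facets of each of them. Triangulate the facets other than $B$ by diagonals. The central projection $\pi$ from $v$ onto the plane of $B$ (a Schlegel diagram) gives a drawing of the required kind, with outer cycle $\partial B$.

If $y$ is beyond $B$, the plane of $B$ separates it from $\mathcal P$. Otherwise, if $\pi(y)\notin B$, a plane through $v$ and an edge of $B$ does so. In the remaining case, find an inner triangle whose closure contains $\pi(y)$. The ray from $v$ through $y$ enters $\mathcal P$ through $B$ and leaves through that triangle. So $y\in\mathcal P$ exactly when $y$ satisfies the inequality of the corresponding facet. ∎

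Every finite set in $R^6$ has a *centerpoint*: each closed half-space containing this point contains at least $1/7$ of the set. Cutting through centerpoints is a known optimization method [11].

**Cutting Algorithm (CA)**

Step 1: For every two nonempty subsets of $U$ with at most four points, choose one nearest pair of their convex hulls. Let $\mathcal N\subset R^6$ be the set of these pairs.

Step 2: Take a centerpoint $(x,y)$ of $\mathcal N$. Apply Lemma 1 to $x,\mathcal P$ and to $y,\mathcal Q$.

- If a half-space is returned, delete the pairs whose corresponding point lies in it.
- Otherwise store $(x,y)$, and delete the pairs $(x',y')$ with $(x-y)\cdot(x'-y')\ge|x-y|^2$.

Step 3: If $\mathcal N\ne\emptyset$, go to Step 2. Otherwise return the stored pair at least distance.

THEOREM 1. *If the face lattices are known and the vertices lie in a known set of at most $2^b$ points, CA always returns a nearest pair of points of $\mathcal P$ and $\mathcal Q$. Its expected number of probes is $O(N^{25/51}b^2\log^5N)$.*

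PROOF. By Carathéodory's theorem, $\mathcal N$ initially contains a nearest pair $(x^*,y^*)$ of $\mathcal P,\mathcal Q$. It can be deleted only when a feasible pair with $|x-y|\le|x^*-y^*|$ is stored. Since $|\mathcal N|\le2^{8b}$ and each iteration deletes at least $1/7$ of it, there are $O(b)$ iterations. Apply Lemma 1 and Theorem 2. ∎

The same proof, with $\mathcal Q$ replaced by a given point, computes the projection of that point onto $\mathcal P$.

## 3. A METHOD FOR LOCATING A POINT WITH FEW PROBES

### 3.1. Preliminaries

From now on, $U\subset R^2$ is the set of possible positions in the location problem. To *read* an edge or a path is to probe its vertices. We write $|H|$ for the number of edges of $H$. "With high probability" means with failure probability at most $n^{-10}$, for suitable constants.

We use three published results.

- **(R1)** [6,12] From a planar graph with $m$ weighted vertices, one can delete $O(\sqrt m)$ vertices so that the rest splits into two nonadjacent sets, each with at most $2/3$ of the weight. For $d\ge1$, one can delete $O(m/d)$ vertices so that all components have at most $d^2$ vertices.
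- **(R2)** [13] Given at least four faces of $G$, there is a simple cycle with $O(\sqrt n)$ edges that has at most $3/4$ of them on each side.
- **(R3)** [14] A single face of an arrangement of $m$ segments has $O(m\alpha(m))=O(m\log m)$ edges and vertices.

The next lemma is a form of Frederickson's division [15].

LEMMA 2. *Let $H$ be a 2-connected subgraph of $G$ and let $d\ge1$. There is a 2-connected subgraph $H'\supset H$ of $G$ with $|H'|=O(|H|+n/d)$, all of whose faces have $O(d)$ edges.*

PROOF. The dual of $G$ has degree at most five. By (R1), we can select the edges of $H$ and $O(n/d)$ others so that the faces of $G$ form groups of at most $d^2$ faces, with every edge between two groups selected.

Let $\beta$ be the number of incidences of the faces of a group with selected edges. By (R1), selecting $O(d)$ more edges splits the group in two, with $\beta_1+\beta_2\le\beta+ad$ and $\beta_i\le2\beta/3+ad$ for a constant $a$. If $\beta>6ad$, this lowers $\sum\max(0,\beta-2ad)$ by at least $ad$. So after selecting $O(|H|+n/d)$ edges in all, every face of the selected graph has $O(d)$ edges.

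Let $H'$ be the 2-connected component of this graph that contains $H$. Each remaining piece is attached to $H'$ at no more than one vertex. Hence each facial cycle of $H'$ borders a single face of the selected graph on that side. ∎

Move $q$ slightly so that it lies on no line through two points of $U$. A face containing the new point has the old one in its closure. Rotate the axes so that the points of $U$ have distinct abscissas, and so that the vertical line $\Lambda$ through $q$ contains no point of $U$ and no midpoint of two such points. Reading the outer face tells us the orientation of the drawing.

For each ordered pair of distinct points $u,v\in U$, fix a *test point* slightly to the left of the midpoint of the directed segment $uv$. Choose it so that the segment from the midpoint to it, excluding the midpoint, meets neither $\Lambda$ nor any line through two points of $U$. Give the test points distinct abscissas, different from those of $U$. The test points of a face of a subgraph are those of its edges, directed with the face on their left. They lie in that face.

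### 3.2. Finding the Side of a Cycle

Put $K=\lceil n^{1/102}\rceil$. Our task is to decide on which side of a given simple cycle $\Gamma$, with $O(K^{51})$ edges, the point $q$ lies. Lemma 2 gives 2-connected graphs $\Gamma\subset H_1\subset H_2$ such that

- $|H_1|=O(K^{60})$, and its faces, the *coarse cells*, have $O(K^{42})$ edges;
- $|H_2|=O(K^{100})$, and its faces, the *fine cells*, have $O(K^2)$ edges.

Faces and cells are open sets. A *crossing* is a point where an edge of $H_2$ meets the upward ray from $q$. It is *known* once both endpoints of the edge have been probed during the present task. To *sample $H$ at scale $t$* is to read each edge of $H$ independently with probability $\min(1,a\log n/t)$, for a large constant $a$.

**Side Algorithm (SIDE)**

Step 1: Sample $H_1$ at scale $K^{10}$ and $H_2$ at scale $K^{50}$. Let $p_0$ be the lowest known crossing. If there is none, take $p_0$ on the ray, above all of $U$.

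Step 2: Read the boundary of a coarse cell whose closure contains $p_0$. If the cell contains $q$, report its side. Otherwise one of its edges, $e$, meets $[q,p_0]$.

Step 3: Find a shortest sequence of coarse cells from $e$ to an edge of $\Gamma$, in which consecutive cells share an edge. If it has more than $K^{10}$ cells, report the side of $e$. Otherwise let $X$ be the union of $\Gamma$ and their boundaries.

Step 4: Sample $X$ at scale $K^2$. Let $p$ be the lowest known crossing on $X$, and put $\sigma=[q,p]$.

Step 5: Cut the boundary of each coarse cell, and of each face of $X$, into paths with at most $K^{20}$ edges, called *blocks*. A cycle with $m$ edges gets $O(1+m/K^{20})$ blocks. Independently, *choose* each block of a coarse cell with probability $K^{-10}$ and each block of a face of $X$ with probability $K^{-2}$. Read the chosen blocks.

Step 6: Take a face $W$ of $X$ with an odd number of known ends (defined below), and call SEARCH($W$). If it finds a new end, repeat Step 6. Otherwise report the side of $W$.

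With high probability, sampling at scale $t$ reveals one of the $t$ lowest crossings on $H$, if there are that many. We may therefore assume that an answer in Step 3 is correct, and that

$$\sigma\text{ meets at most }K^{10}\text{ edges of }H_1,\quad K^{50}\text{ of }H_2,\quad K^2\text{ of }X.\tag{1}$$

Also, $X\subset H_1$ is 2-connected and $|X|=O(K^{52})$. From now on we consider only crossings on $\sigma$.

An *end* of a face of $X$, or of a cell, is a point of its boundary at which $\sigma$ enters or leaves it. A face or cell has an odd number of ends exactly when it contains $q$. Each crossing on $X$ is an end of two faces of $X$, except $p$, which is an end of one. So the face required in Step 6 exists.

It remains to construct SEARCH so that it succeeds with high probability whenever $q\notin W$. In Sections 3.3–3.5 we assume $q\notin W$, and use the following notation.

- $C$ is the boundary cycle of $W$, and $E=R^2\setminus\overline W$. The set $E$ is connected.
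- A fine cell is *active* if it lies in $W$ and meets $\sigma$.
- The components of $\sigma\cap W$ are chords, each of which divides $W$ in two. The *side function* $s$, with values modulo 2, is the sum over these chords of the indicator of one of the two parts. It extends continuously to $\overline W$ minus the closed chords.

Along the boundary of a cell in $W$, the function $s$ changes exactly at the ends of that cell. Along $C$ it changes exactly at the ends of $W$.

### 3.3. Bridges

Choose an integer $h=O(K^2)$ so large that any two points of a fine cell can be joined within it by a path of at most $h$ segments. *Mark* every $h$th vertex of $C$.

Let $F\subset W$ be a coarse cell, $I$ a block of $F$, and $J$ a block of $C$. If $I$ and $J$ share a vertex, we call that vertex a *bridge*; it is its own *foot* and *head*.

If they are disjoint, their *anchors* are the points of $\sigma$, the two endpoints of $J$, and the vertices of $C\setminus J$ that are marked or belong to $I$. A *bridge* is then a vertical segment $r$, with foot in $I$ and head in $J$, that satisfies two conditions.

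1. Its abscissa differs from those of $q$ and of the points of $U$. Its foot is not on an edge of $C$. It meets $I\cup J$ only at its endpoints.
2. No path of at most $h$ segments leads from an inner point of $r$ to an anchor while avoiding $I\cup J$ before its last point.

These conditions involve only $\sigma$, the two blocks and the marked vertices. Call $(I,J)$ *linked* if it has a bridge, and fix one bridge for each linked pair by a rule depending only on these data. That bridge is *available* if both blocks were chosen in Step 5.

LEMMA 3. *A bridge lies in $W$, apart from its head. It meets neither $\sigma$ nor any active cell. In particular, $s$ is constant on it.*

PROOF. This is clear for a vertex, so let $r$ be a segment. Suppose an inner point of $r$ lies on $C$. Follow $C$ from there to the first vertex that is marked or belongs to $I\cup J$. This takes at most $h$ segments and reaches an anchor, contrary to condition 2. The foot lies in $W$, so all of $r$ except its head does too.

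The abscissa of $r$ shows that it misses $\sigma$. An active cell avoids $I\cup J$. If it met $r$, it would contain a path of at most $h$ segments from $r$ to $\sigma$, again contrary to condition 2. ∎

A *rung* of a disjoint pair $(I,J)$ is a vertical segment from $I$ to $J$ whose inner points lie in $W\setminus\overline F$, and whose abscissa differs from those of $q$ and $U$. Every rung satisfies condition 1. Indeed, an edge common to $\partial F$ and $C$ has $F$ on one side and $E$ on the other, so no rung starts from it.

LEMMA 4. *Suppose that $(I,J)$ is not linked and that neither block meets $\sigma$. For any finite family of its rungs with distinct abscissas, there are $O(h)$ segments in $\overline W$ that together meet all of them.*

PROOF. We may assume there are $\nu\ge2$ rungs. Consider the plane graph formed by $I$, $J$ and the rungs. Contracting $I$ and $J$ shows that it has $\nu$ faces, arranged in a cycle, with consecutive faces separated by one rung. The connected sets $E$, $F$ and $\sigma$ avoid this graph. Let $\Phi_1,\Phi_2,\Phi_3$ be the faces containing them.

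Every anchor is incident only with these faces. This is clear for points of $\sigma$. The other anchors lie in $\overline E$. If such an anchor is off the graph, or is an endpoint of a block, it is incident only with $\Phi_1$. If it is an inner vertex of $I$, one of its two sectors belongs to $F$, and the other must meet $E$.

No rung is a bridge. So each rung is reached from some $\Phi_j$ by a path of at most $h$ segments avoiding $I\cup J$. That path meets all the rungs from $\Phi_j$ to the given one, in one of the two cyclic directions. For each $j$ and each direction, keep the path that reaches farthest. These six paths meet every rung.

It remains to trim their segments to $\overline W$. A vertical segment that meets a rung is contained in it. Any other segment meets each rung at most once, so it moves monotonically around the cycle of faces. Deleting its part in $\Phi_1$ leaves at most two segments, possibly points. They avoid $E$ and meet the same rungs. ∎

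LEMMA 5. *With high probability, the following holds for every $W$, every coarse cell $F\subset W$, and every run of consecutive blocks of $C$. If no available bridge joins $F$ to the run, then some set of $O(K^{12}\log n)$ blocks contains a member of every linked pair between $F$ and the run.*

PROOF. The linked pairs are determined before the random choices of Step 5. Take a maximal matching among them. If it has $\mu$ pairs, the probability that none is available is $(1-K^{-12})^\mu$. There are only polynomially many choices of cell and run, so we may assume $\mu=O(K^{12}\log n)$ whenever none is available. The blocks of the matching form the required set. ∎

We assume this conclusion from now on.

### 3.4. Gates and a Short Description of the Side Function

A *gate* $g$ consists of two available bridges of the same coarse cell with distinct heads, a path on the boundary of that cell between their feet, and one of the two open arcs $A_g$ of $C$ between their heads. These parts form a closed curve $\omega_g$, not necessarily simple, which avoids $E$. Let $w_g$ be its winding number modulo 2, normalized to vanish on $E$.

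SEARCH keeps a list of at most $R=O(K^2\log n)$ gates and reads the boundaries of their cells. The *signature* of a point of $W$ off the curves $\omega_g$ is the vector of the values $w_g$, for $g$ in the list. The signature of a point of $C$, other than a head of a listed gate, is the vector that tells which arcs $A_g$ contain it.

Two facts will be used.

- By Lemma 3, an active cell avoids all the curves $\omega_g$, so it has a single signature.
- Suppose a segment runs in $W$ from $z$ to a point $x\in C$, and meets no bridge or boundary path of a listed gate. Then $z$ and $x$ have the same signature. Indeed, prolonging it into $E$ crosses exactly the curves with $x\in A_g$.

Fix a signature $\chi$, and let $Z$ be the set of heads of available bridges that have this signature. A coarse cell is *hard* if it has two available bridges with heads in $Z$ at which $s$ differs. Reading its boundary decides whether it is hard, because $s$ is constant on bridges.

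For a coarse cell $F\subset W$ that is not hard, choose $t_F\in\{0,1\}$ such that no available bridge of $F$ has its head in $Z$ with $s=t_F$. Call a test point $z$ *relevant* if it is a test point of an active cell of signature $\chi$, lies in a nonhard cell $F$, and satisfies $s(z)=t_F$.

LEMMA 6. *The relevant points can be covered by $M=O(K^{44}\log^3n)$ closed trapezoids, possibly degenerate, each contained in $\overline W\setminus\Lambda$.*

PROOF. From each relevant point draw vertical rays upward and downward, stopping at the first point of $C$. If $W$ is unbounded, also stop them at two long horizontal segments in $W$, placed above and below $U$ and all test points.

*Part a. There is a set $\mathcal S$ of $O(K^{44}\log^2n)$ segments in $\overline W$ that meets every ray.*

First put into $\mathcal S$ the two horizontal segments, if present, and the following edges:

- all edges of the cells of listed gates, which number $O(K^{44}\log n)$;
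- all edges of the blocks of $C$, and of coarse cells in $W$, that meet $\sigma$;
- all edges of the blocks of $C$ that contain a head of a listed gate.

By (1), the last two items contribute $O(K^{30}\log n)$ edges. The other blocks of $C$ form $O(K^2\log n)$ runs. Both $s$ and the signature are constant on each run.

Consider a ray not yet met, starting at $z\in F$ and stopping at $x\in C$. It avoids the boundary paths of the listed gates. It also avoids their bridges: since $z$ is not on a bridge, a vertical ray that met one would contain its foot or its head. Thus $x$ has signature $\chi$. The ray misses $\Lambda$, so $s(x)=t_F$. By the choice of $t_F$, no available bridge joins $F$ to the run containing $x$.

Let $y$ be the last point of the ray in $\overline F$, and assign the ray to the pair of blocks $(I,J)$ containing $y$ and $x$. Neither block meets $\sigma$. If $y=x$, the blocks share an edge and the pair is linked. So if the pair is not linked, $[y,x]$ is one of its rungs.

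Fix $F$. For the rays assigned to linked pairs, apply Lemma 5 to each run concerned, and add the edges of the resulting blocks to $\mathcal S$. This adds
$$O(K^2\log n)\cdot O(K^{12}\log n)\cdot K^{20}=O(K^{34}\log^2n)$$
segments.

For the unlinked pairs, treat upward and downward rays separately, so that the rungs have distinct abscissas. Put a node inside $F$ for each block of $F$, and a node inside $E$ for each block of $C$. The rungs can be extended to these nodes without crossings. Hence the pairs that occur are the edges of a planar graph on $O(K^{52}/K^{20})$ nodes, and there are $O(K^{32})$ of them. Lemma 4 deals with all of them using $O(K^{34})$ segments.

By (1), at most $K^{10}$ coarse cells contain active cells. Summing over them proves Part a.

*Part b. The covering.*

Let $\Phi$ be the face of the arrangement of $\mathcal S$ that contains $E$. By (R3), the vertical decomposition of the plane defined by $\partial\Phi$ has $O(K^{44}\log^3n)$ trapezoids, edges and walls. The edges of $\partial\Phi$ and the trapezoids outside $\Phi$ lie in $\overline W$. Keep them, clipped to a large box. Each wall contains at most one test point; if it is relevant, cover it by itself.

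Now let $\Delta\subset\Phi$ be an open trapezoid containing relevant points. It avoids $\mathcal S$. By Part a, its vertical section through a relevant point is contained in the two rays of that point, and hence in $\overline W$. Each piece of $\Delta$ between consecutive sections of this kind therefore has its boundary in $\overline W$. Since $E$ is connected, at most one piece meets $E$. So two trapezoids in $\overline W$ cover the relevant points of $\Delta$.

Finally, cut each trapezoid along $\Lambda$, and shrink the parts horizontally so that they miss $\Lambda$ without losing a test point. ∎

A *hypothesis* consists of a list of at most $M$ trapezoids labelled 0 or 1, together with a set of at most $K^{10}$ coarse cells. For a test point $z$ in a coarse cell $F$, it predicts the label of the first trapezoid containing $z$. If there is none, it predicts 1 exactly when $F$ belongs to the set.

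Identify hypotheses that always make the same predictions, and let $\mathcal H$ be the resulting family. A trapezoid is an intersection of four half-planes, and there are at most $2^{2b}$ test points. Since $b\ge\log_2n$, we get $\log|\mathcal H|=O(Mb)$.

COROLLARY 1. *Some hypothesis predicts $s$ correctly at every test point of every active cell of signature $\chi$ that lies in a nonhard coarse cell.*

PROOF. The function $s$ is constant on each trapezoid of Lemma 6. Use these values as labels, and let the default prediction be $1-t_F$ in each nonhard cell $F$ met by $\sigma$. ∎

### 3.5. The Search Algorithm

The algorithm keeps a set of *recorded* crossings, all of them known. It maintains the following invariant.

$$\text{The active cells of signature }\chi\text{ have, in total, an odd number of recorded ends.}\tag{2}$$

Put $T=10\lceil\log_2|\mathcal H|\rceil=O(K^{44}b\log^3n)$.

**Search Algorithm (SEARCH)**

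Stop with success as soon as a new end of $W$ becomes known. Give up if a step cannot be carried out or if more than $R$ rounds are needed.

Step 1: Probe the marked vertices and determine the available bridges. Start with no gates and the empty signature $\chi$. Put $Z_0=Z$.

Step 2 (start of a round): Record exactly the known ends of $W$ and the crossings on the boundaries of the cells of listed gates. Give every hypothesis weight 1.

Step 3: Repeat the following until $T$ mistakes have occurred. Take an active cell $c$ of signature $\chi$ with an odd number of recorded ends. If it has a known but unrecorded end, record that end. Otherwise use the prediction step described below to find and record one.

Step 4: Choose $\Theta(\log n)$ of the mistakes independently at random. Read the boundaries of the coarse cells in which they occurred, and find a hard cell among these. Let $x,x'\in Z$ be heads that show it to be hard.

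Step 5: Call an open arc of $C$ *small* if it contains at most half of $Z_0$. Let $A$ be a small arc with endpoints $x,x'$. Among the gates whose arcs are small and contain $A$, take one whose arc is maximal under inclusion. Add it to the list and read the boundary of its cell.

Step 6: Extend $\chi$ by one entry so that (2) will hold after Step 2. Update $Z$. If $|Z|\le|Z_0|/2$, put $Z_0=Z$. Go to Step 2.

**The prediction step.** Let $e_1,\ldots,e_m$ be the edges of $c$ in order, let $z_1,\ldots,z_m$ be their test points, and let the index $m+1$ denote the return to $e_1$. Along the boundary from the midpoint of $e_1$ to that of $e_j$, let $\rho_j$ and $u_j$ be the parities of the numbers of recorded and unrecorded ends of $c$. Then
$$u_j=s(z_1)+s(z_j)+\rho_j\pmod 2.$$

Each hypothesis predicts $u_j$ by this formula. Let $\hat u_j$ be the weighted majority of the predictions, with ties broken by a fixed rule. It can be computed after reading $e_1$ and $e_j$. We have $\hat u_1=0$ and $\hat u_{m+1}=1$, so binary search finds $j$ with $\hat u_j\ne\hat u_{j+1}$.

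If $e_j$ or $e_{j+1}$ carries an unrecorded end, record it. Otherwise $u_j=u_{j+1}$, and we have a *mistake*. Read the whole boundary of $c$. This reveals an index $i\in\{j,j+1\}$ with $\hat u_i\ne u_i$. Halve the weights of the hypotheses that mispredicted $u_i$. Then record an unrecorded end of $c$; one exists because $c$ has an even number of ends.

LEMMA 7. *Invariant (2) can be maintained, and the signatures needed by SEARCH can be computed without further probes.*

PROOF. Initially (2) says that $W$ has an odd number of known ends. A crossing in $W$ that lies on no listed gate is an end of two active cells with the same signature. Recording or erasing it therefore preserves (2). Until the search succeeds, every crossing recorded in Step 3 is of this kind, so Step 3 stays among cells of signature $\chi$.

The same holds, relative to the old list, for the new crossings on the cell added in Step 5. The new gate then splits the cells of signature $\chi$ into two classes. Exactly one class has an odd number of recorded ends.

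Signatures need to be computed only for cells with an end recorded in Step 2. A cell with a known end on $C$ is reached from $E$ by stepping across that edge. A cell with an end on the cell $F$ of a listed gate is reached from $E$ by following closely a bridge of that gate and then the inner side of $\partial F$, stepping across $\partial F$ if necessary. If the bridge is a vertex, we turn around it instead.

By Lemma 3, such a route meets the curves $\omega_g$ only on read edges, on bridges, or on edges at that vertex, whose cyclic order is known. So the parities of these meetings are known, and they give the signature. ∎

LEMMA 8. *If $q\notin W$, SEARCH finds a new end of $W$ with high probability, for a suitable $R=O(K^2\log n)$.*

PROOF. By (2), Step 3 can always continue. Each repetition records another crossing, so the step ends either in success or after $T$ mistakes.

Suppose $T$ mistakes occur, of which $T'$ are in hard coarse cells. Each mistake multiplies the total weight by at most $3/4$. The hypothesis of Corollary 1 loses weight only in hard cells. Therefore
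$$2^{-T'}\le|\mathcal H|(3/4)^T,$$
which gives $T'\ge0.3T$. So Step 4 finds a hard cell with high probability.

It remains to bound the number of rounds. Call the rounds between two resets of $Z_0$ a *phase*. There are polynomially many heads, and a hard cell requires $|Z_0|\ge2$. Hence there are $O(\log n)$ phases.

Suppose a phase continues after a gate $g$ has been added. The new entry of $\chi$ must be 0, since otherwise $Z\subset A_g\cap Z_0$ and a reset would occur. Thus $Z$ avoids $\overline{A_g}$ for the rest of the phase.

An arc $A$ found later in the phase has both endpoints outside $\overline{A_g}$. It therefore contains $\overline{A_g}$ or is disjoint from it. The first case contradicts the maximality of $A_g$, because $A$ is itself a small arc of a gate.

Since $s$ differs at its endpoints, $A$ contains an end of $W$. Hence each gate arc added in a phase covers an end not covered by the earlier arcs of that phase. By (1), a phase has at most $K^2+1$ rounds. ∎

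## 4. COUNTING THE PROBES

Assume (1). Then SIDE calls SEARCH $O(K^2)$ times, and there are $O(K^4\log n)$ rounds in all. The counts in Table 1 also cover calls with $q\in W$, because the numbers of rounds and mistakes are capped.

*Table 1. Probes used by SIDE (orders of magnitude; sampling costs are expectations).*

| Operation | Number of times | Probes each time |
|---|---|---|
| Sampling edges and blocks | $1$ | $K^{50}\log n$ |
| Marked vertices, over all faces searched | $1$ | $K^{50}$ |
| Reading a coarse cell | $K^4\log^2n$ | $K^{42}$ |
| Prediction step without a mistake | $K^{50}$ | $\log n$ |
| Prediction step with a mistake | $K^{48}b\log^4n$ | $K^2$ |

The second line uses $|X|/h=O(K^{50})$. For the fourth line, each such step reveals a crossing that was not known before, and (1) bounds their number over all rounds and calls. The fifth line is $T$ times the number of rounds. The total is $O(K^{50}b\log^4n)$.

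**Location Algorithm (LA)**

Step 1: Let all faces of $G$ be candidates.

Step 2: While at least four candidates remain, take the cycle given by (R2), apply SIDE, and keep the candidates on the reported side.

Step 3: Read the remaining candidates. If one contains $q$, return it. Otherwise start again.

An attempt is also abandoned and restarted if it exceeds a sufficiently large constant times $K^{50}b\log^5n$ probes.

THEOREM 2. *Let $G$ be a known simple 2-connected plane graph with $n$ vertices and faces of at most five edges, drawn with straight edges on a known set of at most $2^b$ points. LA solves the location problem without error, with an expected number of probes $O(n^{25/51}b\log^5n)$.*

PROOF. Every answer is verified in Step 3. By (1) and Lemmas 5 and 8, with high probability SEARCH gives up only when $q\in W$, and then SIDE reports the correct side.

An attempt makes $O(\log n)$ calls to SIDE. By Table 1 and Markov's inequality, it finishes correctly within its allowance with probability at least $1/2$. Finally, $K^{50}=O(n^{25/51})$. ∎

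## 5. CONCLUDING REMARKS

Theorems 1 and 2 show that, at bounded precision, knowing the incidences saves a power of $N$ over the optimal bound without preprocessing [4]. They also separate the geometric problem from abstract path following on a grid [8,9]. Straight edges are essential here: they limit both how far an unread cycle can enter a corridor (Lemma 3) and how complicated the side function can be when there are no corridors (Lemma 6).

The results have three limitations.

- They bound probes, not running time. The family $\mathcal H$ is exponentially large, and we do not have an efficient replacement for its weighted vote.
- The finite set $U$ is needed to bound $|\mathcal H|$ and the number of iterations of CA. We do not know whether an exponent below $1/2$ is possible for unrestricted real coordinates.
- The exponent $25/51$ comes from balancing the entries of Table 1. We do not claim that it is optimal.
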